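# Mean-Field Optimisation without Communication Saves Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a population of agents maximising an average payoff that is an unknown function of their action distribution. Mean-field Bayesian optimisation treats this problem with a controller that learns from a representative agent and broadcasts a policy in every round. We show that agents who never communicate, and see only their own contexts, actions and noisy payoffs, can do polynomially better than any such controller. For $\nu$-smooth payoffs on a $d$-dimensional space of distributions, the controller has worst-case regret $\Omega(T^{(\nu+d)/(2\nu+d)})$. For $\nu\ge2$, we prove that the minimax regret without communication is, up to logarithms, the same expression **with $d$ replaced by $\max\{d-2,0\}$**. We also determine the optimal last-round regret for every $\nu\ge1$. For Lipschitz payoffs and $d\ge2$, it equals the rate of noise-free optimisation. The results hold in the mean-field limit, with a shared random seed.

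## 1 Introduction

In vehicle repositioning and similar cooperative problems, an agent's payoff depends on the others only through the distribution of their actions. Steinberg et al. (2025) used this structure to design MF-GP-UCB, a Bayesian optimisation (BO) algorithm whose regret does not grow with the population. It requires a central controller, and they left open the design of a method with no communication at run time.

Matching the controller looks like the natural goal. However, the population holds far more data than its representative, and the action distribution averages whatever the agents do with those data. No agent sees this average, but the payoff function responds to it.

Consider a payoff that is flat except for a bump of height $\varepsilon$ and width $w$. A single learner needs $\varepsilon^{-2}$ visits to notice the bump. After only $w^2\varepsilon^{-2}$ visits, each agent holds evidence with signal-to-noise ratio $w$. This is useless to the agent, yet it can move the population by $w$, the width of the bump. The calculation suggests that searching $w^{-d}$ locations might take only $w^{2-d}\varepsilon^{-2}$ rounds. To achieve this, the agents must compute through the very function they have yet to learn. We therefore ask:

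*How fast can a population optimise an unknown mean-field payoff when nobody can communicate?*

> **Contribution 1:** We give SILENT-MF, a communication-free algorithm whose worst-case regret is polynomially smaller than that of every controller that learns from a representative agent.

> **Contribution 2:** We prove a matching lower bound, which shows that exactly $\min\{d,2\}$ dimensions can be saved.

> **Contribution 3:** We show how a population can locate, compare and revisit distributions that none of its members knows.

## 2 Related Work

**Kernel bandits and mean-field BO.** For the Matérn-$\nu$ kernel in dimension $d$, Scarlett et al. (2017) proved that a learner with noisy feedback has cumulative regret $\Omega(T^{(\nu+d)/(2\nu+d)})$ and simple regret $\Omega(T^{-\nu/(2\nu+d)})$. These rates are attainable up to logarithms (Li and Scarlett, 2022). Bull (2011) and Iwazaki (2025) treat noise-free feedback. When the payoff depends only on the distribution, the protocol of Steinberg et al. (2025) is an ordinary noisy bandit, so the noisy lower bounds apply to it. Their guarantee for MF-GP-UCB is Bayesian, whereas all our comparisons are worst-case.

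**Cooperation without communication.** Marden et al. (2014) give payoff-based dynamics that maximise welfare asymptotically. Chang et al. (2021) study bandits with hidden actions and independent rewards. Chang and Karthik (2025) and Parada et al. (2026) extend that model to Lipschitz rewards, aiming at the single-learner rate on the joint action space. Bubeck et al. (2021) and Chakraborty et al. (2026) study collision models. We know of no earlier result in which non-communicating agents improve the single-learner exponent of $T$.

**Borrowed ideas.** Signalling through payoffs appears in Boursier and Perchet (2019), where collisions supply a known channel. Here a channel has to be discovered and may not exist. Shared random thresholds are used by Bubeck et al. (2021) and Parada et al. (2026). Our vote resembles the bias amplification of Feinerman et al. (2017), and our weak and strong tests follow the idea of graded agreement (Feldman and Micali, 1997). We also use Hermite estimators of powers, as in Cai and Low (2011), and the standard bump construction for lower bounds.

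## 3 Problem Statement

Let $A$ be a finite action set with $|A|\ge2$, and let $C$ be a finite context set with a known distribution $p$ of full support. The policy space $\mathcal P=\Delta_A^C$ has dimension $d=|C|(|A|-1)$. Put
$$d'=\max\{d-2,0\}.$$
The payoff $f:A\times C\times\mathcal P\to\mathbb R$ is unknown. For a pair $a=(x,c)$, write $\xi_a=\xi(x|c)$ and $f_a(\xi)=p(c)f(x,c,\xi)$. The average payoff is $g(\xi)=\sum_a\xi_af_a(\xi)$, with maximum $g^\star=g(\xi^\star)$.

In a **silent algorithm**, all agents run the same program and share a random seed $\omega$ that is independent of $f$. In round $t$, an agent chooses a policy $\pi_t\in\mathcal P$ using the seed, its private randomness and its own history. It draws $c_t\sim p$ and $x_t\sim\pi_t(\cdot|c_t)$. It then observes
$$y_t\sim\mathcal N\big(f(x_t,c_t,\xi_t),1\big),\qquad\text{where }\ \xi_t=\mathbb E[\pi_t\mid\omega].$$
Thus $\xi_t$ is the action distribution of an infinite population with independent noise. **The agents do not observe $\xi_t$.** The regrets are $r_t=g^\star-g(\xi_t)$ and $R_T=\sum_{t\le T}r_t$.

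**Assumptions on the black-box function.**

**Assumption 3.1.** For known $\nu\ge1$ and $B>0$, each $f(x,c,\cdot)$ has Hölder-$\nu$ norm at most $B$. That is, its derivatives up to order $\lceil\nu\rceil-1$ are bounded by $B$, and those of the top order are Hölder with exponent $\nu-\lceil\nu\rceil+1$ and constant $B$.

The case $\nu=1$ is the Lipschitz class. The Matérn-$\nu$ reproducing kernel Hilbert space (RKHS) is the Sobolev space of order $\nu+d/2$. For non-integer $\nu$, its balls satisfy the assumption by Sobolev embedding.

Implied constants depend only on $A,C,p,\nu,B$, and $\tilde O$ also hides powers of $\log T$. We take $T$ large. On vectors, $|\cdot|$ is the maximum norm.

**Table 1.** Optimal rates up to logarithms. The first and last rows concern payoffs that depend only on $\xi$. The middle row holds with or without this restriction, and its cumulative rate assumes $\nu\ge\min\{d,2\}$.

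| Protocol | Cumulative regret | Last-round regret |
|---|---|---|
| Controller with a representative agent | $T^{(\nu+d)/(2\nu+d)}$ | $T^{-\nu/(2\nu+d)}$ |
| **No communication (this paper)** | $T^{(\nu+d')/(2\nu+d')}$ | $T^{-\nu/(2\nu+d')}$ |
| Controller with noise-free feedback | $T^{\max\{1-\nu/d,\,0\}}$ | $T^{-\nu/d}$ |

## 4 Proposed Algorithm

SILENT-MF has a target accuracy $\varepsilon$ and runs in stages of decreasing *height* $H\ge\varepsilon$. Set
$$L=\lceil\log T\rceil,\qquad\beta=L^{-3},\qquad\delta=L^{-40},\qquad k=\lceil L^3H/\varepsilon\rceil.$$
For a quantity $Z$ held by each agent, $\bar Z=\mathbb E[Z\mid\omega]$ is its population mean.

**Charts.** Let $\mathcal P_0=\{\xi\in\mathcal P:\xi_a\ge1/T\text{ for all }a\}$. Every point of $\mathcal P$ is within $O(1/T)$ of $\mathcal P_0$. Say that $\xi'$ is *near* $\xi$ if $|\xi'_a-\xi_a|\le\xi_a/(80|A|)$ for all $a$. Discretising the logarithms of the coordinates gives $\tilde O(1)$ *centres* $b\in\mathcal P_0$ such that every point of $\mathcal P_0$ has a centre near it.

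Given $b$, choose a most likely action $x_c$ in each context. Define the affine chart $\Phi_b:[-1,1]^d\to\mathcal P$ by
$$\Phi_b(u)_a=b_a\Big(1+\frac{u_a}{2|A|}\Big)\qquad\text{for }a=(x,c),\ x\ne x_c,$$
with the remaining coordinates fixed by normalisation. Then $|\Phi_b(u)_a-b_a|\le b_a/2$ for every $a$. Put $h_{b,a}(u)=b_af_a(\Phi_b(u))$.

The *core* is $[-\frac1{10},\frac1{10}]^d$. If $b$ and $\xi'$ are both near $\xi$, then $\xi'$ lies in the image of the core under $\Phi_b$. We divide the core into $\tilde O(1)$ cubic *cells* of side at most $L^{-6}$.

**Queries.** Fix $h=h_{b,a}$. To *query* a private vector $X$, an agent clips it to $[-1,1]^d$ and tosses a private fair coin. It uses policy $b$ on heads and $2\Phi_b(X)-b\in\mathcal P$ on tails. Its *reading* is
$$Y=2y_t\,\mathbf 1\{\text{heads and }(x_t,c_t)=a\}.$$
If everybody queries and nobody clips, then $\xi_t=\Phi_b(\bar X)$ and $\bar Y=h(\bar X)$. Each agent thus samples $h$ at $\bar X$ without knowing $\bar X$. Negating the readings gives access to $-h_{b,a}$.

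**The multiplier.** Let $0<\rho\le\frac1{10}$, and let $V$ be uniform on a cube of half-width $\rho$ inside $[-2\rho,2\rho]^d$. Take $n=\lceil L^4\delta^{-4}\rho^2H^{-2}\rceil$. From the seed, draw independent copies $V_1,\dots,V_n$ of $V$ and independent $s_1,\dots,s_n$ with density $1/(Ls)$ on $[e^{-L},1]$.

Given a private scalar $Z$, query $X+s_iV_i$ and $X+s_i(1+\delta Z)V_i$, obtaining $Y_i$ and $Y_i'$. Define
$$\mathsf MZ=\frac{L}{\delta Hn}\sum_{i=1}^n(Y_i-Y_i'),\qquad\lambda=\frac{h(\bar X)-\mathbb E_Vh(\bar X+V)}H.\tag{1}$$
We will show that $\mathsf M$ multiplies the population mean of $Z$ by approximately $\lambda$. The subroutines SEARCH, VOTE and POOL are built on this operation and are specified in Appendix A.

---

**Algorithm 1: SILENT-MF**

Each agent keeps private loss estimates $\hat\ell(b)$, initially zero. Its *fallback* is a centre minimising $\hat\ell$. It joins the rounds assigned to $b$ if $\hat\ell(b)\le20H$, and otherwise plays its fallback during them.

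Start with $H$ equal to a large constant. While $H\ge\varepsilon$:

1. For each centre $b$, function $h=\pm h_{b,a}$ and cell $Q$, repeat this *trial* $L^2$ times.
   - Let $X$ be the output of SEARCH$(h,Q)$, clipped to $[-\frac14,\frac14]^d$. Let $V$ be uniform on the core translated by minus the centre of $Q$. Use this $X$ and $V$ in the rest of the trial.
   - Compute $\hat\lambda=\mathsf M1$, with $kn$ pairs of queries in place of $n$.
   - The *weak test* is $\hat\ell(b)\le16H$ and $\hat\lambda\ge2\beta$. The *strong test* is $\hat\ell(b)\le12H$ and $\hat\lambda\ge3\beta$.
   - VOTE on the strong test. *Accept* if the vote returns 1 and the weak test holds.
   - On accepting, VOTE on "$\hat\ell(b')\le5H$" for each centre $b'$. Run POOL on an $\varepsilon$-net of the part of $\mathcal P_0$ covered by the approved charts. Play its output in all remaining rounds.
2. Play each centre $b$ for $\lceil kL^5/H^2\rceil$ rounds, and let $\hat g(b)$ be the average payoff.
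3. Let $\mathcal S=\{b:\hat\ell(b)\le3H\}$. Reset $\hat\ell(b)$ to $\max_{\mathcal S}\hat g-\hat g(b)$ on $\mathcal S$, and to $\infty$ elsewhere. Replace $H$ by $H/L$.

Once $H<\varepsilon$, play the fallback in all remaining rounds.

---

**Theorem 4.1.** *Under Assumption 3.1 there is a constant $\kappa$ such that, whenever $L^\kappa T^{-\nu/(2\nu+d')}\le\varepsilon\le1$, SILENT-MF satisfies*
$$\mathbb E[R_T]=O(\varepsilon T+\varepsilon^{-d/\nu}),\qquad\mathbb E[r_T]=O(\varepsilon).$$
*The smallest such $\varepsilon$ gives $\mathbb E[r_T]=\tilde O(T^{-\nu/(2\nu+d')})$. If $\nu\ge\min\{d,2\}$, it also gives*
$$\mathbb E[R_T]=\tilde O\big(T^{(\nu+d')/(2\nu+d')}\big).$$

*Proof sketch.* The complete proof is in Appendix A. SEARCH is a knockout tournament on a grid of spacing about $w=H^{1/\nu}$. Each winner is stored only as a population mean. A match between points at distance $D$ applies a polynomial step function to the multiplier and takes $\tilde O(1+D^2/H^2)$ rounds. There are $O(D^{-d})$ such matches, so the tournament takes $\tilde O(H^{-2}w^{-d'})$ rounds.

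If some winner has a large $\lambda$, the multiplier at that winner amplifies population means. The agents can then vote and pool their data. Otherwise $g$ is almost affine on the relevant region, and they can lower $H$ using private estimates. ∎

**Theorem 4.2.** *For every $\nu\ge1$ and every silent algorithm,*
$$\sup_f\mathbb E[R_T]=\Omega\big(T^{(\nu+d')/(2\nu+d')}\big),\qquad\sup_f\mathbb E[r_T]=\Omega\big(T^{-\nu/(2\nu+d')}\big).$$
*The suprema may be taken over the class of Assumption 3.1, or over payoffs with each $f(x,c,\cdot)$ in a Matérn-$\nu$ RKHS ball.*

The proof is in Appendix B. The two theorems give the middle row of Table 1. For example, with three actions, one context and the Matérn-$5/2$ kernel, a controller learning from a representative agent has regret $\Omega(T^{9/14})$. Silent agents achieve $\tilde O(\sqrt T)$.

For $1\le\nu<2\le d$, the choice $\varepsilon=T^{-\nu/(\nu+d)}$ gives cumulative regret $O(T^{d/(\nu+d)})$. This is still polynomially below the controller's lower bound, so the separation holds for all $\nu\ge1$ and all $d$.

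## 5 Conclusion

We determined the minimax rate of mean-field optimisation without communication. The averaging performed by the population removes two dimensions from the exponent, and no silent algorithm can remove more.

Our guarantees concern the mean-field limit. SEARCH tolerates errors of size $T^{-5}$ in its readings, but VOTE amplifies exponentially small biases. We have not shown that the same rate is attainable with polynomially many agents. The logarithmic factors are large, so the algorithm is not a practical proposal. The exact cumulative rate for $1\le\nu<2\le d$ also remains open.

## A Proof of Theorem 4.1

The subsections below establish the following, outside a set of seeds of probability at most $1/T$.

- A stage of height $H$, including its votes, takes $\tilde O(H^{-2-d'/\nu}+1/(H\varepsilon))$ rounds. Each has regret $O(H)$.
- POOL runs at most once and uses $O(\varepsilon^{-d/\nu})$ further rounds. Each has regret $O(1)$.
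- All remaining rounds have regret $O(\varepsilon)$.

There are $O(L)$ stages, and $d/\nu\le2+d'/\nu$ because $\nu\ge1$. Learning therefore ends within $\tilde O(\varepsilon^{-2-d'/\nu})$ rounds, and the stages contribute regret $\tilde O(\varepsilon^{-1-d'/\nu})$. For large enough $\kappa$, these quantities are below $T$ and $\varepsilon T$ respectively. This proves the first display of the theorem.

If $\nu\ge\min\{d,2\}$, then $d/\nu\le1+d'/\nu$. Hence $\varepsilon^{-d/\nu}\le\varepsilon T$, which proves the last display.

### A.1 Conventions

Throughout, $H\ge\varepsilon\ge T^{-1/2}$. The seed is read in independent blocks, one per round, so each shared draw is independent of earlier population means.

**Registers.** Given the seed, the sequence $(\xi_t)$ is deterministic. A reading depends only on $\xi_t$, a fresh coin, a fresh context and action drawn under $b$, and fresh noise. The readings of an agent are therefore independent and $O(1)$-sub-Gaussian about their means, whatever it queries.

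A *register* $Z$ is an affine function of readings with coefficients common to all agents. Its *spread* $\sigma(Z)$ is the Euclidean norm of the coefficients of the readings. For vectors we take the largest spread of a coordinate. Given the seed,
$$\Pr(|Z-\bar Z|>s)\le O(1)\exp\big(-\Omega(s^2/\sigma(Z)^2)\big).\tag{2}$$

**Errant agents.** An agent becomes *errant* when an estimate $\hat\lambda$ or $\hat g$ misses the accuracy claimed in A.6, or when it misreads a vote covered by Lemma A.3. There are $\tilde O(1)$ such events. Each will have probability at most $e^{-3k}$, and $k$ does not increase between stages. By induction on time, the errant fraction is therefore at most $\eta=e^{-2k}$.

When all non-errant agents join a subroutine, we compute means and probabilities for an idealised agent. It always joins, uses the common earlier decisions, and receives payoffs generated by the true $\xi_t$. A real agent can be coupled to agree with it unless errant. So $\xi_t$ is within $\eta$ of the mean idealised policy.

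**Accuracy of queries.** Call a query *$\alpha$-accurate* if $|\bar Y-h(\bar X)|\le\alpha$. Since $f$ is Lipschitz:

- A query that never needs clipping is $O(\eta)$-accurate.
- By (2), a query of a register with $|\bar X|\le\frac12$ and $\sigma(X)\le1/L$ is $T^{-5}$-accurate.

In A.2–A.5 we assume that all non-errant agents join and that the oscillation $\max h-\min h$ on $[-1,1]^d$ is at most $H$.

### A.2 Analysing the multiplier

**Lemma A.1.** *Suppose $|\bar X|\le\frac14$, $|\bar Z|\le10$, and all queries in (1) are $\alpha$-accurate. Then $\sigma(\mathsf MZ)\le\delta/\rho$. Except with seed probability $e^{-\Omega(L^2)}$,*
$$\overline{\mathsf MZ}=(\lambda+O(\delta))\bar Z+O(T\alpha).$$
*With $kn$ pairs, the same holds with the spread divided by $\sqrt k$.*

*Proof.* The spread is $\sqrt2L/(\delta H\sqrt n)\le\delta/\rho$.

Put $z=\delta\bar Z$ and $\phi(s)=\mathbb E_Vh(\bar X+sV)$. The change of variables used for Frullani's integral gives
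$$\int_{e^{-L}}^1\frac{\phi(s)-\phi(s(1+z))}{s}\,ds=\int_1^{1+z}\frac{\phi(ve^{-L})-\phi(v)}v\,dv.$$
For $v$ between $1$ and $1+z$, Lipschitz continuity gives $\phi(ve^{-L})=h(\bar X)+O(1/T)$. The laws of $vV$ and $V$ are at total variation distance $O(|z|)$, so $\phi(v)=\phi(1)+O(H|z|)$. The integral therefore equals $zH(\lambda+O(\delta))$.

It follows that the independent terms
$$h(\bar X+s_iV_i)-h(\bar X+s_i(1+z)V_i)$$
have expectation $zH(\lambda+O(\delta))/L$. Each is $O(\rho|z|)$. By Hoeffding's inequality, their average deviates by $O(L\rho|z|/\sqrt n)$, except with probability $e^{-\Omega(L^2)}$. After multiplication by $L/(\delta H)$, this deviation is $O(\delta^2|\bar Z|)$. Inaccurate queries contribute at most $2L\alpha/(\delta H)=O(T\alpha)$. ∎

Below we work on the event that this conclusion holds in every call that meets the hypotheses.

### A.3 Searching

**Lemma A.2.** *SEARCH$(h,Q)$ takes $\tilde O(H^{-2-d'/\nu})$ rounds. It returns a register $X$ with $\sigma(X)\le L^{-2}$, whose mean lies in the cube concentric with $Q$ of twice the side. With probability at least $\frac12$ over the fresh part of the seed,*
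$$h(\bar X)\ge\max_Qh-O(H/L^4).\tag{3}$$

*Proof.* **Construction.** Recursively bisect $Q$ along a longest side until all sides are at most $w=H^{1/\nu}L^{-4}$. The resulting tree has depth $O(L)$. Each leaf holds its centre as a constant register.

Consider a node with longest side $D$ whose children hold $X_1$ and $X_2$. Let $\mathsf M_1,\mathsf M_2$ be the multipliers at $X_1,X_2$, with $\rho=L^5D$ and $V$ uniform on $[-\rho,\rho]^d$. Put
$$\mathsf N=\tfrac12(\mathsf M_2-\mathsf M_1),\qquad\mu=\tfrac12(\lambda_2-\lambda_1)\in[-1,1].$$
Every application of an operator uses fresh rounds.

Draw a shared threshold $\tau$ uniformly from $[-L^{-5},L^{-5}]$. Jackson's theorem, with its positive kernel, approximates a $[0,1]$-valued function on $[-1,1]$ by a $[0,1]$-valued polynomial of degree $J$. The error is $O(1/J)$ times the Lipschitz constant. Applying it to a ramp gives such a polynomial $P$, of degree at most $J=O(L^{11})$, with
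$$|P(s)-\mathbf 1\{s>\tau\}|\le L^{-4}\qquad\text{whenever }|s-\tau|\ge L^{-7}.$$
Write $P=\sum_{j\le J}\gamma_j\mathcal T_j$ in Chebyshev polynomials, so that $|\gamma_j|\le2$. Define
$$Z_0=Z,\quad Z_1=\mathsf NZ,\quad Z_{j+1}=2\mathsf NZ_j-Z_{j-1},\qquad\mathsf PZ=\sum_j\gamma_jZ_j,$$
and let $\mathsf G=I-(I-\mathsf P^L)^L$, where powers denote composition. The node's register is
$$X=X_1+\rho\,\mathsf G\big((X_2-X_1)/\rho\big),$$
with $\mathsf G$ applied to each coordinate.

We prove the bounds on spreads and means together, by induction over the operations. They imply that every query is $T^{-5}$-accurate and that Lemma A.1 applies to the next operation.

**Spreads.** The recurrence shows that $\mathsf PZ$ equals $P(0)Z$ plus a combination of multiplier outputs with total absolute coefficient $O(J^2)$. Recall that $P(0)\in[0,1]$. Every register formed while computing $\mathsf GZ$ therefore equals $\gamma Z$, with $|\gamma|\le1$, plus such a combination with total coefficient $O(L^2J^2)$. For $\mathsf GZ$ itself,
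$$\gamma=1-(1-P(0)^L)^L\in[0,1].$$
Consequently
$$\sigma(X)\le\max\{\sigma(X_1),\sigma(X_2)\}+O(L^2J^2\delta).$$
The increment is $O(L^{-16})$, so all node registers have spread at most $L^{-2}$. Every multiplier input has spread at most $3/(L^2\rho)$, and every query has spread at most $2L^{-2}$.

**Means.** Inductively $|\bar X_2-\bar X_1|\le2D$, so the input to $\mathsf G$ has mean at most 1 in absolute value. An error made at one step of the recurrence reaches a later step multiplied by a Chebyshev polynomial of the second kind at $\mu$. This factor is at most $J$ in absolute value. Lemma A.1 and induction on $j$ give
$$\bar Z_j=\mathcal T_j(\mu)\bar Z+O(J^2)\big(\delta|\bar Z|+T^{-4}\big).$$
Thus each application of $\mathsf P$ multiplies the mean by a factor $P(\mu)+O(L^{-7})$, with additive error $\tilde O(T^{-4})$.

For $s=o(1/L)$, a product of $L$ numbers within $s$ of $[0,1]$ is within $2Ls$ of $[0,1]$. Applying this twice shows that $\mathsf G$ multiplies the mean by a factor within $O(L^{-2})$ of $[0,1]$, again with additive error $\tilde O(T^{-4})$. All multiplier inputs have mean at most 10 in absolute value.

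At each level, the distance from $\bar X$ to its box therefore grows by $O(D/L^2)$. It remains $O(D/L)$, which proves the containment and closes the induction.

**Matches.** Call a match *clean* if $|\mu-\tau|\ge L^{-7}$. This has conditional probability at least $1-L^{-2}$. In a clean match, each factor of $\mathsf P$ is within $2L^{-4}$ of $\mathbf 1\{\mu>\tau\}$.

If this indicator is 0, the factor of $\mathsf G$ has size at most $2L(2L^{-4})^L$. If it is 1, the factor is within $(4L^{-3})^L$ of 1. Hence $\bar X$ is within $T^{-3}$ of $\bar X_2$ when $\mu>\tau$, and of $\bar X_1$ otherwise.

The laws of $\bar X_1+V$ and $\bar X_2+V$ are at total variation distance $O(D/\rho)$, so
$$\mu=\frac{h(\bar X_2)-h(\bar X_1)}{2H}+O(L^{-5}).$$
A clean match therefore gives $h(\bar X)\ge\max_ih(\bar X_i)-O(H/L^5)$.

Next, $h$ is $O(H^{1-1/\nu})$-Lipschitz. For $\nu=1$ this is assumed. For $\nu>1$, take a cube of side $\min\{1,H^{1/\nu}\}$ containing a given point. The Taylor polynomial at that point has oscillation $O(H)$ on the cube, and equivalence of norms on polynomials bounds its gradient.

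Some leaf thus has value at least $\max_Qh-O(H/L^4)$. With probability $1-O(1/L)$, all $O(L)$ matches above that leaf are clean. This proves (3).

**Duration.** There are $O(D^{-d})$ nodes at each dyadic scale $D\ge w$, and each takes $\tilde O(1+D^2/H^2)$ rounds. The sum is
$$\tilde O(w^{-d}+H^{-2}w^{-d'})=\tilde O(H^{-2-d'/\nu}).\qquad∎$$

### A.4 Voting

Call $(X,V)$ a *channel* if $\rho=\frac1{10}$, every agent has $|X|\le\frac14$, and $\lambda\ge\beta$. To vote on a statement, an agent uses the input $Z=1$ if the statement holds for it, and $Z=-1$ otherwise.

**Lemma A.3.** *Given a channel and private inputs $Z\in[-1,1]$, VOTE takes $\tilde O(1/(H\varepsilon))$ rounds. Except with seed probability $e^{-\Omega(L^2)}$, all but a fraction $e^{-3k}$ of agents obtain the same bit. The bit is 1 if $\bar Z\ge e^{-k}$ and 0 if $\bar Z\le-e^{-k}$.*

*Proof.* Let $\operatorname{clip}$ denote clipping to $[-1,1]$. The procedure has three steps.

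1. Draw a shared $\tau$ uniformly from $[-e^{-k},e^{-k}]$, and replace $Z$ by $(Z+\tau)/2$.
2. Repeat $2k$ times: compute $S=(8/\beta)\mathsf MZ$ and replace $Z$ by $\operatorname{clip}S$.
3. Compute $S$ once more, using $kn$ pairs, and return $\mathbf 1\{S>0\}$.

This takes $\tilde O(k/H^2)$ rounds. After step 1, $|\bar Z|\ge\frac12e^{-k-L^2}$ except with probability $e^{-L^2}$. If the original mean had size at least $e^{-k}$, its sign is preserved. We treat $\bar Z>0$, the other case being symmetric.

No query needs clipping, so all are $O(\eta)$-accurate. Also $T\eta\le\delta\bar Z$, because $k\ge L^3$. Lemma A.1 gives $\bar S\ge4\bar Z$ and $\sigma(S)\le1/L$. We claim that
$$\overline{\operatorname{clip}S}\ge\min\{2\bar Z,\tfrac13\}.\tag{4}$$
If $\bar S>\frac12$, this follows from (2).

Otherwise, we must bound the clipping error relative to $\bar Z$. Recompute $S$ with the same private coins, draws and noise, but evaluate both readings of each pair at the mean field of its first round. Call the result $S_0$. The two readings in each pair are now independent and identically distributed, so $S_0$ is symmetric about zero. It also satisfies (2).

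The two true mean fields in a pair differ by $O(\delta\bar Z+\eta)$, so $|S-S_0|\le T\bar Z$ pointwise. The function $\chi(s)=s-\operatorname{clip}s$ is odd, is 1-Lipschitz, and vanishes on $[-1,1]$. Therefore
$$\big|\overline{\chi(S)}\big|=\big|\overline{\chi(S)-\chi(S_0)}\big|\le T\bar Z\,\Pr\big(\max\{|S|,|S_0|\}>1\big)\le\bar Z,$$
where the last step uses (2). This proves (4).

After step 2 we thus have $\bar Z\ge\frac13$. In step 3, $\bar S\ge\frac43$ and $\sigma(S)\le1/(L\sqrt k)$. By (2), the wrong sign has probability at most $e^{-3k}$. ∎

### A.5 Pooling

**Lemma A.4.** *Suppose a channel is available at $b$. Let $\mathcal C\subset\mathcal P_0$ be a common nonempty set of $T^{O(1)}$ points on which $|g-g(b)|\le20H$. Using $O(L)$ votes and $O(\varepsilon^{-d/\nu})$ other rounds, POOL gives all non-errant agents the same $\hat\xi\in\mathcal C$, with $g(\hat\xi)\ge\max_{\mathcal C}g-O(\varepsilon)$.*

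*Proof.* Use Lagrange interpolation of degree $\lceil\nu\rceil$ on a shape-regular triangulation of $\mathcal P_0$ with mesh size $\varepsilon^{1/\nu}$. It has $O(\varepsilon^{-d/\nu})$ nodes. By Taylor's theorem, each $g(\xi)$ is within $O(\varepsilon)$ of a known combination of $O(1)$ nodal values with bounded coefficients.

The population plays each node for $|A||C|$ rounds, one assigned to each pair $a$. Call an agent *complete for $\xi$* if it drew the assigned pair in every round at the nodes used to interpolate at $\xi$ and at $b$. This event has a known probability $p_\xi\ge T^{-O(1)}$.

A complete agent substitutes its payoffs into the interpolation formulas, obtaining $\tilde g(\xi)$ and $\tilde g(b)$. It sets
$$\hat\theta_\xi=\kappa_1+\frac{\tilde g(\xi)-\tilde g(b)}H.$$
Conditionally on completeness, this is Gaussian with known variance $v_\xi^2=O(T)$ and mean
$$\theta_\xi=\kappa_1+\frac{g(\xi)-g(b)+O(\varepsilon)}H.$$
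Choose the constant $\kappa_1$ so that $1\le\theta_\xi=O(1)$ on $\mathcal C$.

Let $m=\lceil LH/\varepsilon\rceil$. With $G$ a standard normal variable, define
$$W_\xi=p_\xi^{-1}\,\mathbf 1\{\text{complete for }\xi\}\;\mathbb E_G\big[(\hat\theta_\xi+\mathrm iv_\xi G)^m\big].$$
This number is real. All positive integer moments of a centred, rotation-invariant complex Gaussian vanish, so $\bar W_\xi=\theta_\xi^m$. Gaussian moment bounds give $\overline{W_\xi^2}\le e^{O(mL)}=e^{O(k/L)}$.

Give $\xi$ the weight $\theta_\xi^m\ge1$. Split the current candidates into two halves, and let $W$ be the sum of $W_\xi$ over the first half minus the sum over the second. Then $\overline{W^2}\le e^{k/4}$, so clipping $W$ at $\pm e^{k/2}$ changes its mean by at most $e^{-k/4}$.

Run VOTE on $\operatorname{clip}(e^{-k/2}W)$ and keep the indicated half. By Lemma A.3, this is the heavier half whenever the two weights differ by at least $\frac12$. In every case it carries at least a third of the current weight.

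After $O(L)$ votes a single point $\hat\xi$ remains, and
$$\theta_{\hat\xi}^m\ge3^{-O(L)}\max_{\xi\in\mathcal C}\theta_\xi^m.$$
Hence $\theta_{\hat\xi}\ge\max_\xi\theta_\xi-O(L/m)$. Multiplying by $H$ proves the claim. ∎

### A.6 Analysing a stage

We show by induction that each stage starts with a nonnegative, $O(1)$-bounded affine function $\ell$ on $\mathcal P$ satisfying three conditions.

- **(I1)** $\ell(\xi^\star)\le H$, and $|g^\star-g-\ell|\le H$ on $\{\ell\le50H\}$.
- **(I2)** If $\ell(b)\le50H$, then every $h_{b,a}$ has oscillation at most $H$.
- **(I3)** For every non-errant agent and every centre $b$, the numbers $\min\{\hat\ell(b),50H\}$ and $\min\{\ell(b),50H\}$ differ by at most $H$.

Initially $\ell=0$ works, since $H$ is a large constant.

Both $2b-\Phi_b(u)$ and, when $b$ is near $\xi$, $2\xi-b$ belong to $\mathcal P$. Any nonnegative affine $\ell$ therefore satisfies
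$$\ell(\Phi_b(u))\le2\ell(b),\qquad\ell(b)\le2\ell(\xi)\ \text{ if $b$ is near $\xi$}.\tag{5}$$

**Regret per round.** Moving $\xi^\star$ into $\mathcal P_0$ and applying (5) gives a centre $b^\star$ with $\ell(b^\star)\le3H$. Its chart contains a point of $\mathcal P_0$ within $O(1/T)$ of $\xi^\star$.

By (I3), every non-errant fallback has $\ell\le5H$, and a non-errant agent joins only centres with $\ell\le21H$. By (5), $\ell(\xi_t)\le42H+O(\eta)$. Condition (I1) then gives $r_t=O(H)$, including in rounds that only part of the population joins. The same argument covers the final fallback, when $H<\varepsilon$.

**Acceptance is unanimous.** If no non-errant agent passes the weak test, then none accepts. Suppose one does. Then $\ell(b)\le17H$, so all non-errant agents joined and (I2) applies.

By Lemma A.1 and (2), $|\hat\lambda-\lambda|\le\beta/4$ except with probability $e^{-3k}$. Hence $\lambda\ge\beta$, the pair $(X,V)$ is a channel, and the vote is common to all non-errant agents.

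If the vote returns 0, they all reject. If it returns 1, its input had mean above $-e^{-k}$, so some non-errant agent passed the strong test. This implies $\ell(b)\le13H$ and $\lambda\ge11\beta/4$. All non-errant agents then pass the weak test and accept.

The same reasoning shows that they all accept whenever $\ell(b)\le10H$ and $\lambda\ge4\beta$.

**If a trial is accepted.** The approved centres include $b^\star$, and all have $\ell\le6H$. By (5) and (I1), every candidate has $g^\star-g\le13H$, while $g^\star-g(b)\le18H$. Some candidate is $O(\varepsilon)$-optimal. Lemma A.4 applies, and all rounds after POOL have regret $O(\varepsilon)$.

**If no trial is accepted.** Fix a centre with $\ell(b)\le10H$, a function $h=\pm h_{b,a}$ and a cell $Q$. Except with seed probability $2^{-L^2}$, one of the repetitions satisfies (3). By (2), clipping its output changes the mean by at most $T^{-5}$.

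Let $h_0$ be the average of $h$ over the core. In that repetition, $\bar X+V$ is uniform on a translate of the core by $O(L^{-6})$. Therefore
$$H\lambda\ge\max_Qh-h_0-O(H/L^4).$$
Rejection forces $\lambda<4\beta$. Ranging over both signs and all cells, we find that
$$h_{b,a}\text{ has oscillation }O(H/L^3)\text{ on the core whenever }\ell(b)\le10H.\tag{6}$$

Let $K=\{\ell\le4H\}$. We deduce that
$$\min\{\xi_a,\xi'_a\}\,|f_a(\xi)-f_a(\xi')|=O(H/L^2)\qquad\text{for all }\xi,\xi'\in K.\tag{7}$$
To see this, move both points into $\mathcal P_0\cap\{\ell\le5H\}$, which changes the left side by $O(1/T)$. Along the segment joining them, each coordinate is monotone and lies in $[1/T,1]$. The segment can thus be cut into $O(L)$ steps, each ending near its starting point.

For each step, take a centre $b$ near its start. Both endpoints lie in the image of its core, $\ell(b)\le10H$ by (5), and $b_a\ge\frac12\min\{\xi_a,\xi_a'\}$. Summing (6) over the steps gives (7).

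For each $a$, choose a point of $K$ that maximises coordinate $a$, and let $\zeta\in K$ be the average of these points. Then $\xi_a\le|A||C|\zeta_a$ on $K$. Put $H'=H/L$ and $\Lambda(\xi)=\sum_a\xi_af_a(\zeta)$. By (7),
$$|g-\Lambda|=O(H/L^2)=o(H')\qquad\text{on }K.$$

By (I1), $g\le g^\star-H$ on $\{\ell=2H\}$. The convex set $\{\Lambda\ge g^\star-H/2\}$ therefore misses $\{\ell=2H\}$. It contains $\xi^\star$, so it lies inside $\{\ell<2H\}$. It follows that $\max_{\mathcal P}\Lambda=g^\star+o(H')$.

Define $\ell'=\max_{\mathcal P}\Lambda-\Lambda$. This function is affine, nonnegative and $O(1)$-bounded, and
$$\{\ell'\le H/3\}\subset\{\ell<2H\},\qquad g^\star-g=\ell'+o(H')\ \text{ on }K.\tag{8}$$
We check the three conditions for $\ell'$ at height $H'$.

*Condition (I1)* follows directly from (8).

*Condition (I2).* If $\ell'(b)\le50H'$, then (5) and (8) place the whole chart of $b$ in $K$. On that chart, coordinate $a$ is at least $b_a/2$. So (7) bounds the oscillation of $h_{b,a}$ by $o(H')$.

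*Condition (I3).* Consider a non-errant agent. Every centre in its set $\mathcal S$ lies in $K$, so all non-errant agents played it in step 2. Sub-Gaussian concentration gives $|\hat g(b)-g(b)|\le H/L^2$, except with probability $e^{-3k}$.

A centre outside $\mathcal S$ has $\ell>2H$, and hence $\ell'>H/3\ge50H'$. The estimate $\infty$ is thus correct after truncation.

Finally, moving a zero of $\ell'$ into $\mathcal P_0$ and applying (5) gives a centre with $\ell'=O(1/T)$. This centre must lie in $\mathcal S$, so $\max_{\mathcal S}\hat g=g^\star+o(H')$. By (8), the new estimates on $\mathcal S$ are within $o(H')$ of $\ell'$.

This completes the induction. The durations claimed at the start of the appendix follow from Lemmas A.2–A.4 and the length of step 2, since a stage has $\tilde O(1)$ trials. We excluded $O(T)$ events for the seed, each of probability $e^{-\Omega(L^2)}$. Their union has probability at most $1/T$. ∎

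## B Proof of Theorem 4.2

**The case $d\ge2$.** For small $w$, choose $N=\Omega(w^{-d})$ points $z_1,\dots,z_N\in\mathcal P$ at pairwise distance greater than $4w$. Fix a smooth function $\psi$ with values in $[0,1]$, supported in the unit ball, with $\psi(0)=1$. Define
$$f^j(x,c,\xi)=\varepsilon\,\psi\big((\xi-z_j)/w\big),\qquad\varepsilon=\kappa_2w^\nu.$$
By scaling, the Hölder-$\nu$ norm and the Sobolev norm of order $\nu+d/2$ are both $O(\kappa_2)$. For a small constant $\kappa_2$, these payoffs belong to either class.

Fix the seed. Let $\xi_t^j$ be the trajectory under $f^j$, and let $\xi_t^0$ be the trajectory under the zero payoff. Put
$$n_j=\#\{t\le T:|\xi_t^0-z_j|\le2w\}.$$
We claim that
$$n_j\varepsilon^2\le4w^2\quad\Longrightarrow\quad|\xi_t^j-\xi_t^0|\le w\ \text{ for all }t\le T.\tag{9}$$

Suppose the conclusion holds before round $t$. For $s<t$, the value $f^j(\xi_s^j)$ can then be nonzero only in the rounds counted by $n_j$. By the chain rule, the Kullback–Leibler divergence between the two laws of one agent's history, including its private randomness, is
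$$\frac12\sum_{s<t}f^j(\xi_s^j)^2\le\frac{n_j\varepsilon^2}2.$$
Each coordinate of $\pi_t$ is the same $[0,1]$-valued function of that history in both environments. Pinsker's inequality gives $|\xi_t^j-\xi_t^0|\le\varepsilon\sqrt{n_j}/2\le w$. This proves (9) by induction.

Since $\sum_jn_j\le T$, at least half of the indices have $n_j\le2T/N$. Choose $w$ to be a small constant times $T^{-1/(2\nu+d-2)}$. Then (9) applies to all these indices. For each of them, the mean payoff vanishes outside $n_j$ rounds, so $R_T\ge\varepsilon T(1-2/N)$.

Moreover, $\xi_T^0$ is within $2w$ of at most one $z_j$. Hence $r_T=\varepsilon$ for all these indices except possibly one. Averaging over $j$ and over the seed proves both bounds, because $\varepsilon=\Theta(T^{-\nu/(2\nu+d-2)})$.

**The case $d=1$.** Fix an action $x_1$, and take $f^\pm(x,c,\xi)=\pm\varepsilon\mathbf 1\{x=x_1\}$ with $\varepsilon$ a small constant times $T^{-1/2}$. These payoffs are constant in $\xi$ and belong to either class.

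By Pinsker's inequality, the probability of playing $x_1$ in any round differs between the two environments by at most $\varepsilon\sqrt T\le\frac12$. The two expected regrets in that round therefore sum to at least $\varepsilon/2$. This gives $\sup_f\mathbb E[r_T]=\Omega(T^{-1/2})$ and $\sup_f\mathbb E[R_T]=\Omega(\sqrt T)$. ∎
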